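\documentclass{scrartcl}

\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{hyperref}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\Hh}{\mathcal{H}}
\newcommand{\Xx}{\mathcal{X}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\inpr}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\zer}{Zer}
\DeclareMathOperator{\Gap}{Gap}

\theoremstyle{plain}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{algorithm}{Algorithm}

\title{Forward-backward-forward dynamics under a one-sided Lipschitz condition and the cost of their deterministic discretization in high dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

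\begin{document}
\maketitle

\noindent\textbf{Abstract.}
We study the inclusion $0\in Ax+Bx$, where $A$ is maximally monotone and $B$ is continuous, defined everywhere and satisfies $0\le\inpr{Bx-By}{x-y}\le\ell\norm{x-y}^2$. In $\RR^d$, the forward-backward-forward dynamics reach an ergodic gap $\varepsilon$ in time $O(\kappa)$, where $\kappa=\ell D^2/\varepsilon$ and $D$ bounds the initial distance to a solution. We show that no deterministic algorithm with polynomially many queries to $B$ per round retains this dimension-free rate. If $\kappa$ lies between an absolute constant and a small multiple of $(d/\ln d)^{2/5}$, the optimal number of rounds is $d^{1/3}\kappa^{2/3}$, up to a factor $O(\ln d)$. Only queries to $B$ are counted. The upper bound is attained by a variant of Tseng's method which evaluates resolvents of $A$ plus a skew matrix and needs no Lipschitz constant. The lower bound holds for $A=0$, even if each query returns all derivatives of $B$. We also prove that in an infinite-dimensional Hilbert space the dynamics may have no local solution.

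\section{Introduction}\label{sec1}

Let $\Hh$ be a real Hilbert space and $A:\Hh\rightrightarrows\Hh$ a maximally monotone operator. Our subject is the problem
\begin{equation}\label{problem}
\text{find }\bar x\in\Hh\text{ with }0\in A\bar x+B\bar x,
\end{equation}
in which $B:\Hh\to\Hh$ is continuous and, for some $\ell>0$,
\begin{equation}\label{onesided}
0\le\inpr{Bx-By}{x-y}\le\ell\norm{x-y}^2\qquad\forall x,y\in\Hh,
\end{equation}
together with the dynamical system
\begin{equation}\label{flow}
\left\{\begin{aligned}
z(t)&=J_{\gamma A}\bigl(x(t)-\gamma Bx(t)\bigr),\\
\dot x(t)&=z(t)-x(t)+\gamma\bigl(Bx(t)-Bz(t)\bigr),\\
x(0)&=x_0.
\end{aligned}\right.
\end{equation}

Banert and Bo\c{t} \cite{BB} introduced \eqref{flow} as the continuous counterpart of Tseng's algorithm \cite{Tseng}. For a monotone and $L$-Lipschitz continuous $B$ they proved well-posedness and weak convergence, an exponential rate under strong monotonicity, and an ergodic rate for convex minimization. Their proofs of the two rates use Lipschitz continuity only through \eqref{onesided}. This condition bounds the symmetric part of the Jacobian and leaves the skew part free. For the operator $(\nabla_x\Phi,-\nabla_y\Phi)$ of a smooth convex-concave function, it restricts $\nabla^2_{xx}\Phi$ and $\nabla^2_{yy}\Phi$, but not the coupling $\nabla^2_{xy}\Phi$. Thus $L/\ell$ can be arbitrarily large.

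Such dynamics are studied in order to learn what algorithms can achieve. It is therefore natural to ask whether an algorithm can inherit a rate that depends on $\ell$ and not on $L$. If a solution lies within distance $D$ of the starting point, extragradient-type methods, Tseng's among them, reach a gap $\varepsilon$ after $O(LD^2/\varepsilon)$ evaluations \cite{Nem04,MS}. For sequential first-order methods in high dimension this order is optimal already on bilinear problems \cite{OX}. The quasi-Newton method of Jiang and Mokhtari \cite{JM} is faster after order $d^2$ iterations in $\RR^d$, but it assumes that $B$ and its Jacobian are Lipschitz continuous. For bilinear games on Euclidean balls with matrix $M$ and a known composite term, Karmarkar, O'Carroll and Sidford \cite{KOS} need $O(\norm M_F^{2/3}\varepsilon^{-2/3})$ matrix-vector products. All these bounds grow with the skew part.

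We work in the parallel model of Nemirovski \cite{Nem94}, in which a method submits up to $Q$ queries per round. For convex minimization this model is studied in \cite{DG,BJLLS}. The exponents $1/3$ and $2/3$ found below also occur in \cite{BJLLS}, in a randomized upper bound for nonsmooth functions. Rounds with one delayed query each are studied for Lipschitz variational inequalities in \cite{CS}.

Our main result, Theorem \ref{thm:main}, answers the question for deterministic methods in high dimension. Let $B$ satisfy \eqref{onesided} on $\RR^d$ and have a Lipschitz constant $L\in[\ell,+\infty]$. Put $\kappa=\ell D^2/\varepsilon$ and $d_Q=d/\ln(dQ)$. There are absolute constants $c,C>0$ such that, for $C\le\kappa\le d_Q^{2/5}$, the optimal number $N^*$ of rounds satisfies
\begin{equation}\label{main}
c\min\Bigl\{\frac{LD^2}{\varepsilon},\ \frac dQ+d_Q^{1/3}\kappa^{2/3}\Bigr\}
\le N^*\le
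C\min\Bigl\{\frac{LD^2}{\varepsilon},\ \frac dQ+d^{1/3}(\kappa\ln d)^{2/3}\Bigr\}.
\end{equation}
The two sides differ by a factor $O(\ln(dQ))$. So the Lipschitz constant can be removed altogether, but for polynomial $Q$ this costs essentially the cube root of the dimension. The lower bound applies to every local oracle, and hence also to Newton and tensor methods. Computations with the known operator $A$ are free in this model. Our method uses resolvents of $A+K$ for skew matrices $K$, which for $A=0$ means solving linear systems.

The upper bound builds on two existing ideas. The first is that control of the symmetric part of a derivative controls the skew part up to a constant matrix and a logarithm. This goes back to John \cite{John}; see also \cite{Reimann} and, for the logarithm of the dimension, \cite{Kalton}. We prove the version we need. The second is to count rejected steps by a Frobenius norm. We take it from \cite{KOS}, the closest earlier work, and combine it with Broyden's update \cite{Broyden}. The lower bound starts from the classical resisting oracle with a tridiagonal chain \cite{NY,OX}. That argument fails once the queries span the space, which now happens in a single round. Our construction conceals the chain behind nonlinear corrections fitted to the queries, and it restores monotonicity by a discrete viscosity term.

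Section \ref{sec3} treats the system \eqref{flow} under \eqref{onesided}. In finite dimension trajectories exist and converge, with a dimension-free ergodic rate. In infinite dimension they need not exist. Section \ref{sec4} proves \eqref{main} and shows that the cube root of the dimension is also unavoidable for deterministic first-order methods on well-conditioned saddle point problems with unrestricted coupling.

\section{Preliminaries}\label{sec2}

We write $J_M=(\Id+M)^{-1}$ for the resolvent of a maximally monotone operator $M$ and $\zer M$ for its set of zeros. The resolvent is defined everywhere and nonexpansive. If $K=-K^\top$ is a skew matrix, then $M+K$ is maximally monotone as well (see \cite{BC}). The operator norm and the Frobenius norm of a matrix are $\norm\cdot$ and $\norm\cdot_F$, and $\ln_+=\max\{\ln,0\}$. We say that $B$ has \emph{bounds} $(\rho,\ell)$ if
\[
\rho\norm{x-y}^2\le\inpr{Bx-By}{x-y}\le\ell\norm{x-y}^2\qquad\forall x,y\in\Hh.
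\]
In all quantitative statements the starting point is $0$, and $D>0$ is such that some $\bar x\in\zer(A+B)$ has $\norm{\bar x}\le D$. Accuracy is measured by the restricted gap
\[
\Gap(x)=\sup\bigl\{\inpr{u^*}{x-u}\ :\ \norm u\le2D,\ u^*\in(A+B)u\bigr\},
\]
which is nonnegative and vanishes on $\zer(A+B)$.

\begin{definition}\label{def:method}
A \emph{method with $N$ rounds and width $Q$} on $\RR^d$ selects in each round at most $Q$ points and receives the values of $B$ at these points. After round $N$ it returns a point $\hat x$. The queries and the output are arbitrary deterministic functions of the earlier answers, of $A$ and of the parameters of the problem class. A \emph{local method} receives instead the germ of $B$ at each query, and so all derivatives that exist there.
\end{definition}

We use two known facts. If $v$ is uniformly distributed on the unit sphere of $\RR^n$ and $h\in\RR^n$, then (see \cite[Lemma 2.2]{Ball})
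\begin{equation}\label{cap}
\mathbb P\bigl(|\inpr vh|>t\norm h\bigr)\le2e^{-nt^2/2}\qquad\forall t\in(0,1).
\end{equation}
The second fact is the extension theorem of Wells \cite{Wells} and Le Gruyer \cite{LeGruyer}. It is needed only in Subsection \ref{sub:saddle}.

\begin{lemma}\label{lem:wells}
Let $\Xx$ be a finite subset of a Euclidean space $\Hh$, let $M>0$, and let $f:\Xx\to\RR$ and $g:\Xx\to\Hh$ satisfy, for all $x,y\in\Xx$,
\[
f(y)\le f(x)+\tfrac12\inpr{g(x)+g(y)}{y-x}+\tfrac M4\norm{x-y}^2-\tfrac1{4M}\norm{g(x)-g(y)}^2.
\]
Then some $F:\Hh\to\RR$ with $M$-Lipschitz gradient has $F=f$ and $\nabla F=g$ on $\Xx$.
\end{lemma}

If $f$ is a quadratic form and $g=\nabla f$, the hypothesis says exactly that $g$ is $M$-Lipschitz on $\Xx$.

\section{Existence of trajectories}\label{sec3}

In finite dimension the Lyapunov argument of \cite{BB} carries over. We include it to fix the rate with which algorithms will be compared.

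\begin{theorem}\label{thm:flow}
Let $\Hh=\RR^d$, let $B$ be continuous with bounds $(0,\ell)$, let $\bar x\in\zer(A+B)$ with $\norm{\bar x}\le D$, and let $0<\gamma<1/\ell$. Then \eqref{flow} with $x_0=0$ has a global solution. Every global solution converges to a zero of $A+B$ and satisfies
\[
\Gap\Bigl(\frac1t\int_0^tz(s)\,ds\Bigr)\le\frac{2D^2}{\gamma t}\qquad\forall t>0.
\]
\end{theorem}

\begin{proof}
The vector field is continuous, so Peano's theorem gives a maximal solution. Along any solution, $-\dot x/\gamma\in(A+B)z$, and \eqref{onesided} gives $\inpr{\dot x}{x-z}\le-(1-\gamma\ell)\norm{x-z}^2$. For $u^*\in(A+B)u$, monotonicity therefore yields
\begin{equation}\label{lyap}
\gamma\inpr{u^*}{z-u}\le\inpr{-\dot x}{z-u}\le-\frac12\frac d{dt}\norm{x-u}^2-(1-\gamma\ell)\norm{x-z}^2.
\end{equation}
Take $u^*=0$. The distance to each zero is nonincreasing, so the solution is bounded and global, and $\norm{x-z}^2$ is integrable. Hence there are $t_n\to+\infty$ such that $x(t_n)-z(t_n)\to0$ and $x(t_n)$ converges. The limit is a fixed point of $J_{\gamma A}\circ(\Id-\gamma B)$, that is, a zero of $A+B$. As the distance to it is nonincreasing, $x(t)$ converges to it. Integrating \eqref{lyap} for $\norm u\le2D$ gives the gap estimate.
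\end{proof}

For $\gamma=1/(2\ell)$, time $4\kappa$ thus suffices in every dimension. Nevertheless, the theorem does not extend to Hilbert spaces. Our example adapts Dieudonn\'e's mechanism for the failure of Peano's theorem \cite{Dieudonne} to a logarithmic rotation of the kind found in \cite{CH,KP}.

Let $\mathcal Y$ be the space of square summable complex sequences, regarded as a real Hilbert space. For $y\in\mathcal Y$ put
\[
\tau_n(y)=\Bigl(\sum_{k\ge n}|y_k|^2\Bigr)^{1/2},\qquad
\mu_n(y)=\ln_+\frac1{\tau_n(y)},\qquad
Wy=\bigl(\ii\,\mu_n(y)y_n\bigr)_{n\ge1},
\]
with $\mu_n(y)=0$ if $\tau_n(y)=0$.

\begin{lemma}\label{lem:W}
The operator $W:\mathcal Y\to\mathcal Y$ is continuous, $\tau_n(Wy)^2\le\min\{1/2,\,2\tau_n(y)\}$, and $|\inpr{Wy-Wy'}{y-y'}|\le2\norm{y-y'}^2$ for all $y,y'\in\mathcal Y$.
\end{lemma}

\begin{proof}
Since $|y_k|^2=\tau_k(y)^2-\tau_{k+1}(y)^2$, we have
\[
\tau_n(Wy)^2\le\frac14\int_0^{\tau_n(y)^2}\ln_+^2\frac1u\,du.
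\]
The tail estimate follows from $\int_0^1\ln^2u\,du=2$ and $\frac14\ln_+^2(1/u)\le u^{-1/2}$. Each coordinate of $W$ is continuous, and $\tau_n\to0$ uniformly on compact sets. Hence $W$ is continuous.

By density, it suffices to prove the last claim for $y,y'\in\CC^n$ such that the $n$-th coordinate does not vanish on the segment between them. On this segment $W$ is Lipschitz. Let $h=y-y'$. The terms $\ii\mu_kh_k$ of the derivative are orthogonal to $h_k$, so at almost every point $p$ of the segment
\[
|\inpr{\partial_hW(p)}h|\le\sum_k|h_k||p_k|\,m_k,\qquad m_k=\frac1{\tau_k(p)^2}\sum_{l\ge k}|p_l||h_l|.
\]
Give the index $l$ the mass $|p_l|^2$. Then $m_k$ is the value at $k$ of the conditional expectation of $l\mapsto|h_l|/|p_l|$ with respect to the partition $\{1\},\dots,\{k-1\},\{k,\dots,n\}$. Doob's $L^2$ maximal inequality gives $\sum_k|p_k|^2m_k^2\le4\norm h^2$. The Cauchy--Schwarz inequality and integration along the segment finish the proof.
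\end{proof}

\begin{theorem}\label{thm:none}
On $\Hh=\mathcal Y\times\RR$ let $A=0$ and $B(y,s)=(4y+\sin(s)Wy,\ 4s)$. Then $B$ is continuous with bounds $(1,7)$. For every $\gamma\in(0,1/7)$ there is $x_0\in\Hh$ for which \eqref{flow} has no absolutely continuous solution on any interval $[0,T]$, $T>0$.
\end{theorem}

\begin{proof}
By Lemma \ref{lem:W}, for $x=(y,s)$ and $x'=(y',s')$,
\[
\bigl|\inpr{Bx-Bx'}{x-x'}-4\norm{x-x'}^2\bigr|\le2\norm{y-y'}^2+|s-s'|\norm{y-y'}\le3\norm{x-x'}^2.
\]
Put $\theta=1-4\gamma\in(0,1)$. Choose $x_0=(y^0,s_0)$ such that $y^0$ has infinite support and $\pi<s_0<\min\{2\pi,\pi/\theta\}$. Suppose that $(y(t),s(t))$ is a solution on $[0,T]$. After decreasing $T$, there is $\nu>0$ with $-\gamma^2\sin(s)\sin(\theta s)\ge2\nu$ on $[0,T]$.

The system reads $\dot x=-\gamma Bz$, where $z=(\tilde y,\theta s)$ and $\tilde y=\theta y-\gamma\sin(s)Wy$. Thus
\[
\dot y_k=-\gamma\bigl(4+\ii\sin(\theta s)\mu_k(\tilde y)\bigr)\bigl(\theta-\ii\gamma\sin(s)\mu_k(y)\bigr)y_k,
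\]
and so $\operatorname{Re}(\overline{y_k}\dot y_k)\ge(2\nu\mu_k(y)\mu_k(\tilde y)-1)|y_k|^2$.

Fix $r\in(0,1/4]$ with $\nu\ln^2r\ge2$. The set $y([0,T])$ is compact, so $\tau_n(y)\le r$ on $[0,T]$ for all large $n$. For such $n$ and for $k\ge n$,
\[
\tau_k(\tilde y)\le\tau_k(y)+\gamma\sqrt{2\tau_k(y)}\le\sqrt{\tau_k(y)}.
\]
If $y_k\ne0$, this gives $\mu_k(\tilde y)\ge\mu_k(y)/2$, and also $\mu_k(y)\ge\mu_n(y)\ge\ln(1/r)$. Summing over $k\ge n$, we get almost everywhere
\[
\frac d{dt}\tau_n(y)^2\ge\nu\,\mu_n(y)^2\,\tau_n(y)^2.
\]
Hence $\tau_n(y(t))\ge\tau_n(y^0)>0$ and $\frac d{dt}\bigl(1/\mu_n(y)\bigr)\ge\nu/2$. It follows that $\tau_n(y(T))\ge e^{-2/(\nu T)}$ for all large $n$, which contradicts $y(T)\in\mathcal Y$.
\end{proof}

\section{Complexity analysis}\label{sec4}

From now on $\Hh=\RR^d$ with $d\ge2$.

\subsection{Two rigidity inequalities}

Throughout this subsection $B$ is continuous with bounds $(0,\ell)$.

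\begin{lemma}\label{lem:zygmund}
For all $x,h\in\RR^d$ we have $\norm{B(x+h)+B(x-h)-2Bx}\le4\ell\norm h$.
\end{lemma}

\begin{proof}
Write $q(x,y)=\inpr{Bx-By}{x-y}$ and $b=B(x+h)+B(x-h)-2Bx$. For $v\in\RR^d$ and $y=x-v$, expanding gives
\[
\inpr bv=q(x+h,y)+q(x-h,y)-2q(x,y)-\tfrac12q(x+h,x-h)\le2\ell\bigl(\norm v^2+\norm h^2\bigr).
\]
Maximize over $\norm v=\norm h$.
\end{proof}

\begin{lemma}\label{lem:rigid}
Let $0<\delta\le r$ and $\Lambda=\ell\,(4\lceil\log_2(dr/\delta)\rceil+12)$. There is a skew matrix $K_*$ such that
\begin{equation}\label{rigid}
\norm{Bx-By-K_*(x-y)}\le\Lambda(\norm{x-y}+\delta)\qquad\text{whenever }\norm x,\norm y\le r.
\end{equation}
\end{lemma}

\begin{proof}
By Lemma \ref{lem:zygmund}, the function $M(t)=\max_{\norm x\le t}\norm{Bx-B0}$ satisfies $M(2t)\le2M(t)+4\ell t$. So $B$ grows at most polynomially. Let $g$ be a standard Gaussian vector, $s=\delta/\sqrt d$ and $G(x)=\mathbb E\,B(x+sg)$. Then $G$ is smooth and has bounds $(0,\ell)$.

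Put $b(g)=\frac12(B(x+sg)+B(x-sg))-Bx$, so that $\norm{b(g)}\le2\ell s\norm g$. For a unit vector $u$, the symmetry of $g$ gives
\[
G(x)-Bx=\mathbb E\,b(g),\qquad \partial_u^2G(x)=s^{-2}\,\mathbb E\bigl[(\inpr gu^2-1)\,b(g)\bigr].
\]
By the Cauchy--Schwarz inequality,
\begin{equation}\label{smooth}
\norm{G(x)-Bx}\le2\ell\delta,\qquad\norm{\partial_u^2G(x)}\le3\ell d/\delta.
\end{equation}

Let $\Delta_t(x)=(G(x+tu)-G(x))/t$ and $k=\lceil\log_2(dr/\delta)\rceil$. Lemma \ref{lem:zygmund}, applied to $G$, yields $\norm{\Delta_{2t}(x)-\Delta_t(x)}\le2\ell$ for every $t>0$. For $t=2^{-k}r\le\delta/d$, \eqref{smooth} yields $\norm{\Delta_t(x)-G'(x)u}\le3\ell/2$. Therefore
\[
\norm{\Delta_r(x)-G'(x)u}\le(2k+3/2)\ell\qquad\forall x\in\RR^d.
\]
Now let $\norm x\le r$. In the identity
\[
r\bigl(\Delta_r(x)-\Delta_r(0)\bigr)=[G(x+ru)+G(0)]-[G(x)+G(ru)],
\]
both pairs of points have the same midpoint and lie within distance $r$ of it. Two applications of Lemma \ref{lem:zygmund} give $\norm{\Delta_r(x)-\Delta_r(0)}\le8\ell$. Consequently, $\norm{G'(x)-G'(0)}\le(4k+11)\ell$.

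Let $K_*$ be the skew part of $G'(0)$. The symmetric part has norm at most $\ell$, so $G-K_*$ is $\Lambda$-Lipschitz on the ball of radius $r$. Together with \eqref{smooth} and $4\ell\le\Lambda$, this proves \eqref{rigid}.
\end{proof}

\subsection{An ergodic rate without a Lipschitz constant}

We apply Tseng's step to the splitting $(A+K)+(B-K)$, where $K$ is an estimate of the unknown matrix $K_*$. A step that fails is used to improve the estimate.

\begin{algorithm}\label{alg}
Given $\ell$, $D$ and an integer $n\ge1$, let $\delta=D/\sqrt n$ and $r=4\sqrt d\,D$, take $\Lambda$ from Lemma \ref{lem:rigid}, and set
\[
\gamma=\frac1{8\Lambda}\min\Bigl\{1,\sqrt{\frac nd}\Bigr\}.
\]
Let $F$ be the matrix with columns $(B(De_i)-B0)/D$, where $e_1,\dots,e_d$ is the standard basis. Start with $K=(F-F^\top)/2$ and $x=0$. Repeat the following until $n$ steps have been accepted.
\begin{enumerate}[label=(\alph*)]
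\item Compute $z=J_{\gamma(A+K)}\bigl(x-\gamma(Bx-Kx)\bigr)$, $h=z-x$ and $y=Bz-Bx-Kh$.
\item If $2\gamma\norm y\le\norm h+\delta$, \emph{accept} the step: record $z$ and replace $x$ by $x^+=z-\gamma y$.
\item Otherwise, \emph{reject} it: keep $x$ and replace $K$ by $K+(yh^\top-hy^\top)/(2\norm h^2)$.
\end{enumerate}
Return the arithmetic mean $\zeta$ of the $n$ recorded points.
\end{algorithm}

A rejected step has $y\ne0$, hence $h\ne0$, so (c) is well defined. Note that $\Lambda=O(\ell\ln(dn))$.

\begin{theorem}\label{thm:upper}
Let $B$ be continuous with bounds $(0,\ell)$, and let $\bar x\in\zer(A+B)$ with $\norm{\bar x}\le D$. Algorithm \ref{alg} evaluates $B$ at $d+1$ points fixed in advance and at no more than $3n$ further points, and
\[
\Gap(\zeta)\le18\,\Lambda D^2\max\Bigl\{\frac1n,\frac{\sqrt d}{n^{3/2}}\Bigr\}.
\]
If $A+B$ is $\rho$-strongly monotone, then $\rho\norm{\zeta-\bar x}^2$ obeys the same bound.
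\end{theorem}

\begin{proof}
We show by induction over all steps that, when $k\le n$ steps have been accepted,
\begin{equation}\label{invariant}
\norm{x-\bar x}^2\le D^2+k\delta^2/2,\qquad\norm{K-K_*}_F\le2\Lambda\sqrt d.
\end{equation}
By \eqref{rigid}, the columns of $F-K_*$ have norm at most $2\Lambda$. Taking the skew part does not increase the Frobenius norm, so \eqref{invariant} holds at the start.

Assume \eqref{invariant}. Then $\norm{x-\bar x}\le2D$ and $\norm x\le r$. We have $\bar x=J_{\gamma(A+K)}(\bar x-\gamma(B\bar x-K\bar x))$, so nonexpansiveness and \eqref{rigid} give
\[
\norm{z-\bar x}\le2D+\gamma\bigl(3\Lambda D+4\Lambda\sqrt d\,D\bigr)\le3\sqrt d\,D.
\]
Hence $\norm z\le r$, and \eqref{rigid} applies to the pair $x,z$.

\emph{Rejected steps.} Put $R=K-K_*$ and $\xi=Bz-Bx-K_*h=y+Rh$. Then
\[
\norm\xi\le\Lambda(\norm h+\delta)\le2\gamma\Lambda\norm y\le\norm y/4,
\qquad\text{so}\qquad\norm{Rh}\ge3\norm y/4.
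\]
The new value of $K-K_*$ is the skew part of $R'=R+yh^\top/\norm h^2$. The matrix $R'$ agrees with $R$ on $h^\perp$ and maps $h$ to $\xi$. Therefore
\begin{equation}\label{decrease}
\norm R_F^2-\norm{R'}_F^2=\frac{\norm{Rh}^2-\norm\xi^2}{\norm h^2}\ge\frac{\norm y^2}{2\norm h^2}\ge\frac1{8\gamma^2}.
\end{equation}
In particular, \eqref{invariant} is preserved.

\emph{Accepted steps.} The definition of $z$ gives $(x-x^+)/\gamma\in(A+B)z$. Moreover, $\norm{x^+-z}^2=\gamma^2\norm y^2\le(\norm h^2+\delta^2)/2$. For $u^*\in(A+B)u$ we obtain
\begin{equation}\label{step}
\begin{aligned}
2\gamma\inpr{u^*}{z-u}&\le2\inpr{x-x^+}{z-u}\\
&=\norm{x-u}^2-\norm{x^+-u}^2-\norm h^2+\norm{x^+-z}^2\\
&\le\norm{x-u}^2-\norm{x^+-u}^2+\delta^2/2.
\end{aligned}
\end{equation}
The choice $(u,u^*)=(\bar x,0)$ completes the induction.

By \eqref{decrease}, there are at most $32\gamma^2\Lambda^2d\le n/2$ rejections. An accepted step costs at most two evaluations and a rejected step one, which proves the count. Summing \eqref{step} for $\norm u\le2D$ gives $2\gamma n\Gap(\zeta)\le9D^2/2$, which is the asserted estimate. Under strong monotonicity and for $u=\bar x$, the left-hand side of \eqref{step} may be replaced by $2\gamma\rho\norm{z-\bar x}^2$. Summation and convexity of the squared norm give the last claim.
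\end{proof}

\subsection{Lower bounds for deterministic methods}

In this subsection $A=0$. Fix $N\ge1$, and put $m=2N$ and $D_0=2\sqrt m$. For $w\in\RR^m$, with the convention $w_0=w_{m+1}=0$, define
\[
(Tw)_j=w_{j+1}-w_{j-1}\quad(1\le j\le m),\qquad(Ew)_j=w_j-w_{j-1}\quad(1\le j\le m+1).
\]
For $0\le a\le m/2$ consider the tridiagonal matrix
\[
Z=mT+aE^\top E.
\]
The first term is skew and the second is the viscosity. Since $(Tw)_j=(Ew)_j+(Ew)_{j+1}$ and $(E^\top Ew)_j=(Ew)_j-(Ew)_{j+1}$, we have
\begin{equation}\label{Z}
\inpr{Zw}w=a\norm{Ew}^2,\qquad\norm{Z^\top w}\le4m\norm{Ew},\qquad\norm{Ew}\le2\norm w.
\end{equation}
Given orthonormal vectors $v_1,\dots,v_m\in\RR^d$, we write $V$ for the matrix with these columns and $P=\Id-VV^\top$.

\begin{lemma}\label{lem:chain}
There are $\bar w\in\RR^m$ and $\sigma\in\RR$, depending only on $m$ and $a$, such that $(\Id+Z)\bar w=\sigma e_1$, $\norm{\bar w}\le D_0$ and, for every $\hat x\in\RR^d$,
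\begin{equation}\label{far}
\sum_{j>N}\inpr{v_j}{\hat x}^2\le\frac{\norm{P\hat x}^2}{64}\quad\Longrightarrow\quad\norm{\hat x-V\bar w}\ge\frac{D_0}{17}.
\end{equation}
\end{lemma}

\begin{proof}
The rows of $\Id+Z$ define a recurrence with characteristic polynomial
\[
p(s)=(m-a)s^2+(1+2a)s-(m+a).
\]
We have $p(1)=1$, $p(1-1/m)=-1-a/m^2$ and $p(-1)=-1-4a$. So the roots satisfy $1-1/m<\theta_+<1$ and $\theta_-<-1$. The numbers
\[
\omega_j=\theta_+^j-\theta_+^{m+1}\theta_-^{j-m-1}\qquad(0\le j\le m+1)
\]
solve the recurrence, with $\omega_{m+1}=0$ and $|\omega_j|\le2$. Take $\bar w=(\omega_1,\dots,\omega_m)$ and $\sigma=(m+a)\omega_0$.

For even $j$ we have $\omega_j\ge(1-1/m)^m\ge1/4$. Hence $\sum_{j>N}\bar w_j^2\ge m/64$. Under the premise of \eqref{far}, the vector $h=\hat x-V\bar w$ satisfies $Ph=P\hat x$ and therefore
\[
\frac{\sqrt m}8\le\norm{V^\top h}+\frac{\norm{Ph}}8\le\frac{\sqrt{65}}8\norm h.
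\]
Thus $\norm h\ge D_0/\sqrt{260}\ge D_0/17$.
\end{proof}

The next lemma is the core of the lower bound. The coordinates of the chain may be corrected by any map that varies slowly in the transversal directions. The Lipschitz constant of the resulting operator is of order $m$, but its one-sided constant is only of order $1+m\alpha$.

\begin{lemma}\label{lem:mask}
Let $0\le\alpha\le1/8$ and $a=4m\alpha$, and assume $a\alpha^2\le1$. Let $\varphi:\RR^d\to\RR^m$ satisfy
\begin{equation}\label{phi}
\varphi(0)=0,\qquad\norm{\varphi(x)-\varphi(x')}\le\alpha\norm{P(x-x')}\quad\forall x,x'\in\RR^d.
\end{equation}
Put $u(x)=V^\top x-\varphi(x)$ and
\begin{equation}\label{hard}
Bx=(1+a)x+V(Z-a\Id)u(x)-\sigma v_1.
\end{equation}
Then $B$ has bounds $(\frac12,\frac32+6a)$, is $5m$-Lipschitz and vanishes at $V\bar w$.
\end{lemma}

\begin{proof}
We can rewrite \eqref{hard} as
\[
Bx=x+aPx+VZV^\top x+V(a\Id-Z)\varphi(x)-\sigma v_1.
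\]
By \eqref{phi}, $\varphi(V\bar w)=0$, so $B(V\bar w)=0$.

Let $h=x-x'$, $w=V^\top h$, $p=\norm{Ph}$, $e=\norm{Ew}$ and $f=\varphi(x)-\varphi(x')$. Then
\[
\inpr{Bx-Bx'}h=\norm h^2+ap^2+ae^2+a\inpr fw-\inpr f{Z^\top w}.
\]
From $\norm f\le\alpha p$ and \eqref{Z} we get
\[
|\inpr f{Z^\top w}|\le4m\alpha pe\le\frac a2(p^2+e^2),\qquad
a|\inpr fw|\le\frac a2p^2+\frac{a\alpha^2}2\norm w^2\le\frac a2p^2+\frac12\norm h^2.
\]
Hence
\[
\tfrac12\norm h^2\le\inpr{Bx-Bx'}h\le\tfrac32\norm h^2+2ap^2+\tfrac32ae^2\le\bigl(\tfrac32+6a\bigr)\norm h^2.
\]
Finally, $a\le m/2$, $\norm{Z-a\Id}\le2m+3a\le7m/2$, and $u$ is $\frac98$-Lipschitz. By \eqref{hard}, $B$ is Lipschitz with constant $1+m/2+4m\le5m$.
\end{proof}

Recall that $d_Q=d/\ln(dQ)$. We consider two sets of parameters:
\begin{equation}\label{cases}
\begin{aligned}
&\text{(i)}&&N(Q+2)<d,&&a=0;\\
&\text{(ii)}&&N\le2^{-8}d_Q^{3/5},&&a=64\sqrt{N^3/d_Q}.
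\end{aligned}
\end{equation}

\begin{lemma}\label{lem:adversary}
Assume (i) or (ii) in \eqref{cases}. For every method with $N$ rounds and width $Q$ there is a $10N$-Lipschitz operator $B$ with bounds $(\frac12,\frac32+6a)$ whose zero $\bar x$ satisfies $\norm{\bar x}\le D_0$ and $\norm{\hat x-\bar x}\ge D_0/17$. Here $\hat x$ is the output of the method on $B$.
\end{lemma}

\begin{proof}
Let $\alpha=0$ in case (i) and $\alpha=8\sqrt{N/d_Q}$ in case (ii). In both cases $a=4m\alpha$. In case (ii) we have $d_Q\ge2^{13}N$, so $\alpha\le1/8$, and $a\alpha^2=2^{12}N^{5/2}d_Q^{-3/2}\le1$.

We construct $B$ while the method runs. For $j\le N$, let $\Xx_j$ consist of $0$ and the queries of rounds $1,\dots,j$. For $j>N$, let $\Xx_j=\Xx_N\cup\{\hat x\}$. As soon as $\Xx_j$ is known, we choose $v_j$ and the component $\varphi_j$ of $\varphi$ so that
\begin{equation}\label{vanish}
u_j(q)=\inpr{v_j}q-\varphi_j(q)=0\qquad\forall q\in\Xx_j.
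\end{equation}

In case (i), let $\varphi_j=0$ and let $v_j$ be a unit vector orthogonal to $\Xx_j$ and to $v_1,\dots,v_{j-1}$. These are at most $NQ+m<d$ linear conditions.

In case (ii), fix in advance mutually orthogonal subspaces $H_1,\dots,H_m$ of dimension $\lfloor d/m\rfloor\ge d/(4N)$, with orthogonal projections $\Pi_j$. For a given $h$, \eqref{cap} shows that a random unit vector $v\in H_j$ violates $|\inpr vh|\le\frac\alpha2\norm{\Pi_jh}$ with probability at most $2(dQ)^{-2}$. Since $|\Xx_j|\le NQ+2\le dQ$, there are fewer than $(dQ)^2/2$ unordered pairs in $\Xx_j$. So some unit vector $v_j\in H_j$ satisfies this inequality for all $h\in\Xx_j-\Xx_j$. Put $P_j=\Pi_j-v_jv_j^\top$. For these $h$ we have $\norm{P_jh}\ge\norm{\Pi_jh}/2$, and thus
\begin{equation}\label{small}
|\inpr{v_j}{q-q'}|\le\alpha\norm{P_j(q-q')}\qquad\forall q,q'\in\Xx_j.
\end{equation}
Define $\varphi_j$ by McShane's formula \cite{McShane},
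\[
\varphi_j(x)=\min_{q\in\Xx_j}\bigl\{\inpr{v_j}q+\alpha\norm{P_j(x-q)}\bigr\}.
\]
Then \eqref{small} gives \eqref{vanish}, and $|\varphi_j(x)-\varphi_j(x')|\le\alpha\norm{P_j(x-x')}$ for all $x,x'$. The ranges of the $P_j$ are mutually orthogonal subspaces of the range of $P$, and $0\in\Xx_j$. Hence \eqref{phi} holds.

In round $t$, after choosing $v_t$, we answer each query $q$ with
\[
(1+a)q+V(Z-a\Id)\bigl(u_1(q),\dots,u_{t-1}(q),0,\dots,0\bigr)^\top-\sigma v_1.
\]
As $Z$ is tridiagonal, this involves only $v_1,\dots,v_t$ and $\varphi_1,\dots,\varphi_{t-1}$, which are already fixed. For $j\ge t$ we have $q\in\Xx_j$, so $u_j(q)=0$. The answers therefore coincide with the values of the final operator \eqref{hard}, and $\hat x$ is the output of the method on it.

By \eqref{vanish} and \eqref{phi}, $\sum_{j>N}\inpr{v_j}{\hat x}^2\le\norm{\varphi(\hat x)}^2\le\alpha^2\norm{P\hat x}^2$. Lemmas \ref{lem:chain} and \ref{lem:mask} now give all the claims.
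\end{proof}

Next we show that derivatives do not help.

\begin{theorem}\label{thm:lower}
Assume (i) or (ii) in \eqref{cases}, and let $\rho,D>0$. For every local method with $N$ rounds and width $Q$ there is a $44N\rho$-Lipschitz operator $B$ with bounds $(\rho,(8+24a)\rho)$ whose zero $\bar x$ satisfies $\norm{\bar x}\le D$, and on which the output $\hat x$ satisfies
\[
\norm{\hat x-\bar x}\ge\frac D{20},\qquad\Gap(\hat x)\ge\frac{\rho D^2}{1600}.
\]
\end{theorem}

\begin{proof}
By scaling arguments and values, we may assume $\rho=1/4$ and $D=1.005\,D_0$. Put $\eta=10^{-4}/(N^2Q)$. We simulate the local method by a method that sees only the values of an operator $B_0$.

Enumerate the distinct queries $q_1,q_2,\dots$ in the order in which they occur. Let $r_i$ be the minimum of $\eta$ and of the numbers $\norm{q_i-q_k}/2$, $k<i$. Define
\[
\chi_i(x)=\min\Bigl\{1,\eta\ln_+\frac{r_i}{\norm{x-q_i}}\Bigr\},\qquad
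B_ix=(1-\chi_i(x))B_{i-1}x+\chi_i(x)(B_{i-1}q_i+x-q_i),
\]
with $\chi_i(q_i)=1$. Near $q_i$, the operator $B_i$ equals the affine map $x\mapsto B_{i-1}q_i+x-q_i$. Later modifications do not change this germ. It can be computed from $B_0q_1,\dots,B_0q_i$, and we pass it to the local method. This defines a method with $N$ rounds and width $Q$. Its output on $B_0$ is the output of the local method on the last operator $B$ of the sequence.

Choose $B_0$ for this method by Lemma \ref{lem:adversary}, and let $\bar x_0$ be its zero. Almost everywhere,
\[
B_i'(x)=(1-\chi_i(x))B_{i-1}'(x)+\chi_i(x)\Id+(B_{i-1}q_i+x-q_i-B_{i-1}x)\nabla\chi_i(x)^\top,
\]
and $\norm{\nabla\chi_i(x)}\norm{x-q_i}\le\eta$. As long as $B_{i-1}$ is $11N$-Lipschitz, the last term has norm at most $12N\eta$, and $\norm{B_ix-B_{i-1}x}\le12N\eta$ for all $x$. There are at most $NQ$ modifications, and $12N^2Q\eta=0.0012$. By induction, the Lipschitz constant, both bounds and the values deteriorate by at most $0.0012$ in total. Thus $B$ is $11N$-Lipschitz with bounds $(\frac14,2+6a)$. Its zero satisfies
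\[
\norm{\bar x-\bar x_0}\le4\norm{B\bar x_0}\le D_0/200.
\]
It follows that $\norm{\bar x}\le D$ and $\norm{\hat x-\bar x}\ge(\frac1{17}-\frac1{200})D_0\ge D/20$.

Finally, let $e$ be the unit vector in the direction of $\hat x-\bar x$, and let $u=\bar x+(D/40)e$. Then $\norm u\le2D$, and $\inpr{Bu}e\ge\rho D/40$ by strong monotonicity. Hence $\inpr{Bu}{\hat x-u}\ge\rho(D/40)^2$.
\end{proof}

\subsection{The optimal number of rounds}

Let $0<\ell\le L\le+\infty$ and $D,\varepsilon>0$. Given a maximally monotone $A$, call $B$ \emph{admissible} if it is continuous with bounds $(0,\ell)$, is $L$-Lipschitz when $L<+\infty$, and $A+B$ has a zero of norm at most $D$. Let $N^*$ be the least $N$ such that, for every $A$, some method with $N$ rounds and width $Q$ achieves $\Gap(\hat x)\le\varepsilon$ for all admissible $B$.

\begin{theorem}\label{thm:main}
There are absolute constants $c,C>0$ with the following property. If $\kappa=\ell D^2/\varepsilon$ satisfies $C\le\kappa\le d_Q^{2/5}$, then
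\[
c\min\Bigl\{\frac{LD^2}{\varepsilon},\ \frac dQ+d_Q^{1/3}\kappa^{2/3}\Bigr\}
\le N^*\le
C\min\Bigl\{\frac{LD^2}{\varepsilon},\ \frac dQ+d^{1/3}(\kappa\ln d)^{2/3}\Bigr\}.
\]
The lower bound holds already for $A=0$, and it holds for local methods too.
\end{theorem}

\begin{proof}
\emph{Upper bound.} If $L<+\infty$, Tseng's method, with $K=0$, $\gamma=1/L$ and every step accepted, satisfies \eqref{step} with $\delta=0$. After $2n$ rounds its ergodic gap is at most $2LD^2/n$. This gives the first term.

For the second term, run Algorithm \ref{alg} with $n=\lceil C_1d^{1/3}(\kappa\ln d)^{2/3}\rceil$, where $C_1\ge2$. It takes at most $\lceil(d+1)/Q\rceil+3n$ rounds. In our range $\kappa\ln d=O(d)$. Hence $C_1\kappa\ln d=O(n)$ and $\Lambda=O(\ell\ln C_1\ln d)$, with absolute implied constants. Theorem \ref{thm:upper} gives $\Gap(\zeta)=O(\varepsilon\ln C_1/C_1)$. This is at most $\varepsilon$ for a large absolute $C_1$.

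\emph{Lower bound.} Let $\rho=2000\,\varepsilon/D^2$. On the operator of Theorem \ref{thm:lower} we have $\Gap(\hat x)>\varepsilon$. That operator is admissible provided that
\begin{equation}\label{admissible}
2000\,(8+24a)\le\kappa,\qquad88000\,N\le LD^2/\varepsilon.
\end{equation}
For a small absolute constant $c_1>0$ put
\[
X=c_1\min\Bigl\{\frac{LD^2}\varepsilon,\ \max\Bigl\{\frac dQ,\ d_Q^{1/3}\kappa^{2/3}\Bigr\}\Bigr\},\qquad N=\lfloor X\rfloor.
\]
Since $LD^2/\varepsilon\ge\kappa\ge C$ and $d_Q\ge1$, we have $N\ge1$ when $C$ is large. If the maximum equals $d/Q$, then (i) in \eqref{cases} holds. Otherwise $N\le c_1d_Q^{1/3}\kappa^{2/3}\le c_1d_Q^{3/5}$, so (ii) holds with $a\le64c_1^{3/2}\kappa$. In both cases \eqref{admissible} is satisfied for small $c_1$ and large $C$. Thus $N$ rounds do not suffice, and more than $X$ rounds are needed. Take $c=c_1/2$.
\end{proof}

\begin{remark}
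In the range of Theorem \ref{thm:main}, the two bounds agree up to a constant when $Q\le(d/(\kappa\ln d))^{2/3}$. Any larger polynomial width gains at most a further factor $O(\ln d)$. For such widths, and up to this logarithm, the classical count $LD^2/\varepsilon$ can be improved exactly when $L/\ell$ exceeds $(d/\kappa)^{1/3}$.
\end{remark}

\subsection{Convex-concave saddle point problems}\label{sub:saddle}

Write $\RR^d=\RR^{\lceil d/2\rceil}\times\RR^{\lfloor d/2\rfloor}$, and let $S$ be the identity on the first factor and minus the identity on the second. The saddle points of a differentiable convex-concave function $\Phi$ are the zeros of $B=S\nabla\Phi$. The operators \eqref{hard} need not have this form. The dependence on the dimension nevertheless persists in this smaller class.

\begin{theorem}\label{thm:saddle}
Let $1\le N\le2^{-8}d_Q^{1/3}$ and $D>0$. Consider a deterministic method with $N$ rounds and width $Q$ that receives the values and gradients of $\Phi$. There is a convex-concave $\Phi\in C^1(\RR^d)$ such that $S\nabla\Phi$ has bounds $(0.99,1.01)$, the saddle point $\bar x$ satisfies $\norm{\bar x}\le D$, and the output satisfies $\norm{\hat x-\bar x}\ge D/25$.
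\end{theorem}

\begin{proof}
By scaling, assume $D=100D_0/99$. Take $\bar w$ and $\sigma$ from Lemma \ref{lem:chain} with $a=0$. Choose $\alpha=8\sqrt{N/d_Q}\le1/8$, the sets $\Xx_j$ and the vectors $v_j\in H_j$ as in case (ii) of Lemma \ref{lem:adversary}. Place $H_j$ in the first factor for odd $j$ and in the second for even $j$.

For $j<m$ consider the quadratic form
\[
f_j(x)=(-1)^{j+1}m\inpr{v_j}x\inpr{v_{j+1}}x.
\]
By \eqref{small} and $\Xx_j\subseteq\Xx_{j+1}$, its gradient is $m\alpha$-Lipschitz on $(\Pi_j+\Pi_{j+1})\Xx_j$. Once $v_{j+1}$ has been chosen, Lemma \ref{lem:wells} provides a function $F_j$ on $H_j\oplus H_{j+1}$ with $m\alpha$-Lipschitz gradient that has the same values and gradients as $f_j$ on this set. Define
\[
\Phi(x)=\tfrac12\inpr{Sx}x-\sigma\inpr{v_1}x+\sum_{j<m}\Bigl(f_j(x)-F_j\bigl((\Pi_j+\Pi_{j+1})x\bigr)\Bigr).
\]
At a query of round $t$, the summands with $j\ge t$ vanish together with their gradients. The remaining terms are fixed once $v_t$ is chosen. So all queries can be answered consistently with $\Phi$.

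Let $F=\sum_jF_j\circ(\Pi_j+\Pi_{j+1})$. Direct differentiation gives
\[
S\nabla\Phi(x)=x+mVTV^\top x-\sigma v_1-S\nabla F(x).
\]
The terms of $F$ with odd $j$ act on mutually orthogonal subspaces, and so do those with even $j$. Hence $\nabla F$ is Lipschitz with constant $2m\alpha=32\sqrt{N^3/d_Q}\le1/100$. Thus $S\nabla\Phi$ has bounds $(0.99,1.01)$, and in particular $\Phi$ is convex-concave.

Since $\nabla F(0)=0$, we have $\norm{S\nabla\Phi(V\bar w)}\le D_0/100$, so $\norm{\bar x-V\bar w}\le D_0/99$ and $\norm{\bar x}\le D$. Applying \eqref{small} to the pair $\hat x,0$ for $j>N$ shows that the premise of \eqref{far} holds. Therefore $\norm{\hat x-\bar x}\ge(\frac1{17}-\frac1{99})D_0\ge D/25$.
\end{proof}

\begin{remark}
On this class and with width $d+1$, Theorem \ref{thm:upper} reaches a distance smaller than $D/25$ in $O(d^{1/3}(\ln d)^{2/3})$ rounds. The exponent $1/3$ is therefore exact for well-conditioned saddle point problems as well.
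\end{remark}

\begin{remark}
We have not determined the exact power of the logarithm in Theorem \ref{thm:main}, the complexity for $\kappa>d_Q^{2/5}$, or the optimal dependence on $\kappa$ within the saddle point class. The lower bounds select the operator after seeing the queries, and they make no assertion about randomized methods.
\end{remark}

\end{document}
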